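# On the Complexity of Counting Stable States in Hebbian Nets with Orthogonal Patterns

Claude

*Autonomous unpublished manuscript*

**Abstract**

We prove that counting the stable states of a Hopfield net remains #P-complete when its $n$ neurons store $p$ pairwise orthogonal patterns by Hebb's rule. Here $p$ may be about $n^\varepsilon$ for any fixed $0<\varepsilon<1$, or about $\alpha n$ for any sufficiently small fixed $\alpha>0$. In the same cases it is NP-hard to approximate the count within a factor $2^{\Omega(\Lambda)}$, where $\Lambda=p\min\{p,\log(n/p)\}$. Under the Exponential Time Hypothesis, the time required for counting is $2^{\Theta(\Lambda)}$ whenever $p$ grows regularly with $n$, grows faster than $\sqrt{\log n}$, and stays below a small constant times $n$.

## 1 Introduction

A Hopfield net [10] on $n$ neurons is specified by a symmetric $n\times n$ matrix $W$ with zero diagonal; all the nets we construct have zero thresholds. A state $x\in\{-1,1\}^n$ is *stable* if $\operatorname{sgn}(Wx)=x$, where $\operatorname{sgn}(0)=1$. The standard way to store patterns $\xi^1,\dots,\xi^p\in\{-1,1\}^n$ is Hebb's rule,
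$$W=\sum_{\mu=1}^p\xi^\mu(\xi^\mu)^T-pI .$$
We call the resulting net *Hebbian*, and assume that it is presented by its list of patterns. We call it *orthogonal* if the patterns are pairwise orthogonal.

Orthogonal patterns are the ideal input for this rule. They satisfy $W\xi^\mu=(n-p)\xi^\mu$, so for $p<n$ each is stable, and each is a global minimum of the energy $-x^TWx$. Even so, Bruck and Roychowdhury [2] showed that there may be exponentially many spurious stable states. One would like to be able to tell how many a given set of patterns produces.

Floréen and Orponen [6] proved that counting stable states is #P-complete when $W$ is an arbitrary symmetric integer matrix with zero diagonal. Hardness has since been established for uniformly sparse threshold networks by Tošić [12], and for threshold models on graphs by Adam, Dahleh and Ozdaglar [1]. Homan and Kosub [9] gave dichotomies by classes of graphs and update functions. Goldberg, Gysel and Lapinskas [8] proved hardness of approximately counting maximal independent sets in bipartite graphs; these are the stable states of nets with weights $0,-1$ and suitable thresholds. In all these results the connections are chosen to suit the reduction, and no storage rule constrains them.

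The number of patterns corresponds to the rank of a positive semidefinite form. Lower bounds in terms of the rank have recently been proved for the *global* maximization of such a form over binary vectors [3, 4]. That problem is trivial for orthogonal nets. We know of no earlier hardness result for counting their stable states.

We show that the theorem of [6] holds for orthogonal nets, and determine how its hardness depends on the number of patterns. The governing quantity is
$$\Lambda(n,p)=p\cdot\min\{p,\ \log(n/p)\},$$
with logarithms to base 2. For $p\le n/2$, a classical argument lists all stable states in time $2^{O(\Lambda)}n^{O(1)}$. Theorem 1 shows conversely that their number can encode the number of satisfying assignments of a formula of size $\Omega(\Lambda)$, with a multiplicative gap of $2^{\Omega(\Lambda)}$. This holds throughout the range $C\le p\le n/C$, where $C$ is an absolute constant and $n,p$ are prescribed up to a factor of two. The results stated in the abstract are Corollaries 1 and 2. Both the running time and the approximation factor in them are optimal up to the constant in the exponent.

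## 2 Listing the Stable States

We first record the upper bound. It is the usual enumeration of the regions of a hyperplane arrangement, as used for low-rank quadratic maximization in [5]. Recall that $t\ge p$ hyperplanes divide $\mathbb R^p$ into at most
$$\sum_{i\le p}\binom ti\le (et/p)^p \tag{1}$$
open regions.

**Proposition 1** *Let $n\ge2p$. A Hebbian net with at most $n$ neurons and at most $p$ patterns has $2^{O(\Lambda(n,p))}$ stable states, and they can be listed in time $2^{O(\Lambda(n,p))}n^{O(1)}$.*

*Proof.* Let $\Xi$ have the patterns as its columns, say $p'$ of them, and let $v_i$ be its rows. Then
$$x_i(Wx)_i=x_i\langle v_i,\Xi^Tx\rangle-p'. \tag{2}$$
In a stable state, therefore, $x_i\langle v_i,\Xi^Tx\rangle>0$ for all $i$. Thus $x$ is the sign vector of a region of the arrangement of the hyperplanes $v_i^\perp$. At most $\min\{n,2^{p-1}\}$ of these hyperplanes are distinct, so there are at most $\min\{(en/p)^p,2^{p^2}\}$ regions. List them by inserting one hyperplane at a time, using linear programming to decide which regions it splits, and check each sign vector for stability. $\square$

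## 3 Making the Patterns Orthogonal

It is convenient to work with the rows of $\Xi$ and to allow them weights. A *system* is a finite family of *units*, each having a vector $v_i$ and a rational weight $w_i>0$. A state assigns $x_i=\pm1$ to each unit, and its *moment* is $m=\sum_i w_ix_iv_i$. The state is *stable* if $x_i\langle v_i,m\rangle>0$ for all $i$. The system is *tight* if $\sum_iw_iv_iv_i^T$ is a multiple of $I$.

Our vectors lie in $(\mathbb R^q)^r$, whose $r$ factors we call *modules*. A vector $(v^1,\dots,v^r)$ is *admissible* if its entries are $0,\pm1$ and the supports of $v^1,\dots,v^r$ partition $\{1,\dots,q\}$, empty parts being allowed.

**Lemma 1** *Let $r$ be a power of two. A tight system of admissible vectors, whose weights are integer multiples of $q+1$, yields an orthogonal net with $qr$ patterns, $\sum_iw_i$ neurons, and the same number of stable states.*

*Proof.* Let $J$ be the Sylvester–Hadamard matrix of order $r$, and put $\tilde v=(J\otimes I_q)v$. For admissible $v,v'$ we have $\tilde v\in\{-1,1\}^{qr}$ and $\langle\tilde v,\tilde v'\rangle=r\langle v,v'\rangle$. Let $\Xi$ have $w_i$ rows equal to $\tilde v_i$, for each $i$. By tightness its columns are orthogonal.

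By (2), in a stable state of the net all copies of a unit agree, and they define a stable state of the system. Conversely, in a stable state of the system each $x_i\langle v_i,m\rangle$ is a positive multiple of $q+1$. The quantity (2) is then at least $r(q+1)-qr>0$. $\square$

The main obstacle is tightness. Units added to achieve it create new stable states, and we must keep these few. We use a parity property of certain Hadamard matrices.

From now on $q=4\cdot9^h$ with $h\ge1$. Turyn [13] proved that $\mathbb Z_2^2\times\mathbb Z_3^{2h}$ has a difference set with parameters $(4\cdot9^h,\ 2\cdot9^h-3^h,\ 9^h-3^h)$. Its incidence matrix gives a $\pm1$ matrix $H$ with $HH^T=qI$, in which every row and column has $2\cdot9^h-3^h$ entries $-1$. This number is odd and less than $q/2$. Searching through all subsets of the group finds $H$ in time $2^{O(q)}$.

Let $U$ be the set of vectors in $\{-1,1\}^q$ with an odd number of entries $-1$. It contains the rows $H_i$ of $H$. Write $\mathbf 1=(1,\dots,1)$, and call $v\in\{-1,1\}^q$ *balanced* if $\langle v,\mathbf 1\rangle=0$. For $u\in U$, balanced $v$, and $\sigma\in\{-1,1\}^q$,
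$$\langle u,v\rangle\equiv2\pmod 4,\qquad \langle u,H^T\sigma\rangle\equiv4\pmod 8. \tag{3}$$
The first congruence holds because $u$ and $v$ are at odd Hamming distance. The second holds when $\sigma$ is a column of $H$, since the product is then $\pm q$. It persists when any $\sigma_i$ is negated, since $\langle u,H_i\rangle\equiv0\pmod4$.

Define $f_\sigma(u)=\operatorname{sgn}\langle u,H^T\sigma\rangle$ on $U$. Then $f_\sigma(H_i)=\sigma_i$, and $f_{\mathbf 1}$ is the majority function $\operatorname{maj}$. Let $\mathcal L$ be the space of real functions on $U$ spanned by
$$1,\qquad u_iu_j\ \ (i<j),\qquad \operatorname{maj}(u)\,u_i . \tag{4}$$

**Lemma 2** *The functions (4) are linearly independent. If $\sigma\ne\pm\mathbf 1$, $v$ is balanced, and $\langle v,H^T\sigma\rangle=0$, then the function $\psi_{\sigma,v}(u)=f_\sigma(u)\langle v,u\rangle$ is not in $\mathcal L$.*

*Proof.* Let $U^+=\{u\in U:\operatorname{maj}(u)=1\}$. We first show that a polynomial $P$ of degree at most 4 that vanishes on $U^+$ vanishes on the whole cube. We may take $P$ multilinear. Choose any nine variables, let $\chi$ be their product, and set all others to 1. Since $9<q/2$, the restriction $P'$ vanishes wherever $\chi=-1$, so $P'=\chi P'$ on this subcube. Every monomial in the multilinear form of $\chi P'$ has degree at least 5, so $P'=0$. Hence $P$ vanishes at all points with at most four entries $-1$. Its coefficients in the variables $(1-u_i)/2$ then vanish, by induction on the degree.

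On $U^+$ the functions (4) are distinct monomials of degree at most 2. They are therefore independent.

Now put $L(u)=\langle v,u\rangle$ and suppose that $f_\sigma L\in\mathcal L$. Some polynomial $P$ of degree at most 2 equals $f_\sigma L$ on $U^+$. Then $P^2=L^2$ on $U^+$, and hence on the cube. In particular $P$ vanishes wherever $L$ does.

It is a known fact that $P$ must then be a multiple of $L$ on the cube; here is the argument. In the variables $z_i=v_iu_i$, write $P=a_0+\sum b_iz_i+\sum_{i<j}a_{ij}z_iz_j$, and set $a_{ji}=a_{ij}$. Exchanging two opposite entries $z_i,z_j$ of a zero of $L$ shows that
$$b_i-b_j+\sum_{k\ne i,j}(a_{ik}-a_{jk})z_k=0$$
whenever the remaining entries sum to zero. Negating those entries shows that all $b_i$ have a common value $b$. Exchanging two of them shows that $a_{ik}-a_{jk}$ does not depend on $k$. Thus $\alpha_i=(a_{ij}+a_{ik}-a_{jk})/2$ does not depend on the choice of distinct $j,k\ne i$, and $a_{ij}=\alpha_i+\alpha_j$. With $g=b+\sum\alpha_iz_i$, the function $P-Lg$ is constant on the cube. Evaluating at a zero of $L$ gives $P=Lg$.

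By (3), $L$ has no zero on $U$, so $g=f_\sigma$ on $U^+$. It follows that $g^2=1$ on the cube. An affine function with this property is $\pm1$ or $\pm u_j$. Since $H_i\in U^+$, we have $\sigma_i=g(H_i)$. So either $\sigma=\pm\mathbf 1$, or $\pm\sigma$ is a column of $H$ and $\langle v,H^T\sigma\rangle=\pm q$. Both contradict the hypotheses. $\square$

The next lemma corrects the second moments in one module. In one distinguished state the added units supply a prescribed bias. In every state other than this one and its negative, they overpower all balanced units.

**Lemma 3** *Let $B\ge1$ be an integer, $A$ a symmetric $q\times q$ matrix with constant diagonal, and $b\in\mathbb R^q$. Suppose that all entries of $A$ and $b$ are multiples of $1/B$ of absolute value at most $B$. In time polynomial in $2^q$ and $\log B$ one can construct a system of vectors $v_i\in\{-1,1\}^q$, having states $x^\sigma=-x^{-\sigma}$ with moments $\mu^\sigma$ for $\sigma\in\{-1,1\}^q$, such that:*

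1. *$A+\sum_iw_iv_iv_i^T=\tau I$, and the weights are multiples of $1/(\Delta B)$. The number $\tau\le2^{O(q)}B$ and the integer $\Delta\le2^{O(q)}$ do not depend on $A$ or $b$.*
2. *For any $\zeta$ with $\|\zeta\|_\infty\le B$, a state $x$ with moment $\mu$ satisfies $x_i\langle v_i,\mu+\zeta\rangle>0$ for all $i$ if and only if it is one of the $x^\sigma$.*
3. *$\mu^{\mathbf 1}-b$ is a multiple of $\mathbf 1$.*
4. *If $\sigma\ne\pm\mathbf 1$, then $|\langle v,\mu^\sigma\rangle|\ge2qB$ for every balanced $v$.*

*Proof.* Let $\Phi$ have the functions (4) as its rows. The integer matrix $\Gamma=\Phi\Phi^T$ is nonsingular by Lemma 2, and its eigenvalues are at most $2^{O(q)}$. Permutations of the $q$ coordinates act on pairs of rows of $\Phi$ with a bounded number of orbits, and the entries of every power of $\Gamma$ are constant on these orbits. The minimal polynomial of $\Gamma$ therefore has bounded degree and integer coefficients of size $2^{O(q)}$. Let $\Delta>0$ be the absolute value of its constant term. Then $\Delta\Gamma^{-1}$ is an integer matrix with entries of size $2^{O(q)}$.

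Applying $\Phi^T\Gamma^{-1}$ to the required inner products with (4) gives a function $w_0$ on $U$ such that
$$\sum_uw_0(u)uu^T=-A,\qquad \sum_uw_0(u)\operatorname{maj}(u)u=b .$$
Its values are multiples of $1/(\Delta B)$ of size at most $2^{O(q)}B$.

The integer matrix $\Pi=\Delta(I-\Phi^T\Gamma^{-1}\Phi)$ is $\Delta$ times the orthogonal projection onto $\mathcal L^\perp$. For each of the at most $4^q$ pairs $(\sigma,v)$ in Lemma 2, the linear form $z\mapsto\langle z,\Pi\psi_{\sigma,v}\rangle$ is nonzero. Choose the coordinates of $z\in\{0,\dots,4^q\}^U$ in order so that none of these forms vanishes. This is possible because each form excludes at most one value, at the last coordinate on which it depends. Then $w_1=\Pi z$ is integer valued, of size $2^{O(q)}$, and orthogonal to $\mathcal L$, and $\langle w_1,\psi_{\sigma,v}\rangle\ne0$ for all these pairs.

Let $Y=2^{O(q)}$ be an integer, depending only on $q$, that bounds $|w_0|/B$ and $|w_1|$. Put $Z=2^{3q}Y$. The system has one unit for each $u\in U$, of weight
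$$w_0(u)+BZw_1(u)+BZ^2\in(0,\,2BZ^2),$$
and $q$ further units $H_1,\dots,H_q$, the *anchors*, of weight $BZ^3$. In the state $x^\sigma$, anchor $i$ has state $\sigma_i$ and unit $u$ has state $f_\sigma(u)$.

Property 1 holds with $\tau=2^{q-1}BZ^2+qBZ^3$, because $\sum_{u\in U}uu^T=2^{q-1}I$. Property 3 holds because $H^T\mathbf 1$ and, by symmetry, $\sum_u\operatorname{maj}(u)u$ are multiples of $\mathbf 1$.

For property 2, let the anchors be in state $\sigma$. For any $u\in U$ they contribute $BZ^3\langle u,H^T\sigma\rangle$ to $\langle u,\mu+\zeta\rangle$, while everything else contributes less than $BZ^3$ in absolute value. By (3), the total is nonzero and has sign $f_\sigma(u)$. For $u=H_i$ this sign is $\sigma_i$.

For property 4, write $\psi(u)=f_\sigma(u)\langle v,u\rangle$. Then
$$\frac{\langle v,\mu^\sigma\rangle}{B}=Z^3\langle v,H^T\sigma\rangle+Z^2\sum_u\psi(u)+Z\langle w_1,\psi\rangle+\frac{\langle w_0,\psi\rangle}{B}.$$
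All four coefficients are at most $Z/4$ in absolute value. The first three are integers, and the first or the third is nonzero. The sum therefore has absolute value at least $Z/2\ge2q$. $\square$

## 4 Counting the Stable States

A *formula of size $s$* will mean a CNF formula with at most $s$ variables and at most $s$ clauses, with at most three literals per clause and at most three occurrences of each variable. Let $\#\varphi$ be the number of satisfying assignments of $\varphi$. Any 3-CNF formula can be put in this form by replacing the occurrences of each variable with copies joined in a cycle of implications. This preserves $\#\varphi$ and increases the length only linearly. Hence computing $\#\varphi$ is #P-complete, and deciding whether it is positive is NP-complete [7].

A Hebbian net has *size $(n,p)$* if its number of neurons lies in $(n/2,n]$ and its number of patterns in $(p/2,p]$.

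**Theorem 1** *There are constants $c,C>0$ with the following property. Given integers $n,p$ with $C\le p\le n/C$, and a formula $\varphi$ of size at most $c\Lambda(n,p)$, one can compute in time polynomial in $n$ an integer $K\ge2^{c\Lambda(n,p)}$ and an orthogonal net of size $(n,p)$ whose number $S$ of stable states satisfies*
$$K\cdot\#\varphi\ \le\ S\ \le\ K\cdot\#\varphi+\sqrt K .$$

*Note.* The two guards below adapt the pair of opposite rows that enforces an equation in [6]. Multiplying the intended solutions until the others can be rounded away is a standard device; see, for example, [8].

*Proof.* Take $q=4\cdot9^h$ and put
$$d=q/12,\quad \ell=\lfloor d/16\rfloor,\quad\lambda=\lfloor\ell/3000\rfloor,\quad E=2^\ell,\quad D=2^{3\lambda},\quad\eta=1/E .$$
All estimates below hold once $q$ exceeds an absolute constant; note that $d=O(\log E)$. Let $r$ be a power of two such that $\varphi$ has size at most $r\ell\lambda$. We build a tight system in $(\mathbb R^q)^r$, and choose $q$ and $r$ at the end.

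*Cells and words.* Take five pairwise orthogonal vectors $X,F,R,G,N\in\{-1,1\}^{12}$, each with entry sum zero, from a normalized Hadamard matrix of order 12. Divide each module into $d$ blocks of 12 coordinates, called *positions*. The *cell* $X^a_j$ is the vector equal to $X$ in position $j$ of module $a$, and zero elsewhere. The cells $F^a_j,R^a_j,G^a_j,N^a_j$ are defined likewise. We omit $a$ when it is clear. Distinct cells are orthogonal, and every cell is orthogonal to the vector $\mathbf 1$ of its module.

For a moment $m$ put $m[v]=\langle v,m\rangle/12$. We call this the *value* of $v$, or the *field* of a unit with vector $v$. A *word* is a signed sum of $d$ cells, one for each position $j$, from any modules. Words are admissible, and a word within a single module is balanced there. A unit whose vector is a word, of weight $w$ and in state $x$, contributes $\pm wx$ to the value of each of its cells.

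In each module we give names to the following cells.

- The *registers* are $X_1,\dots,X_{3\ell}$. A register will represent a *content* $y\in\{0,\dots,E-1\}$ by the value $y+\frac12$.
- The *tape* consists of $X_{3\ell+1},\dots,X_{11\ell}$, renamed $Q_k,Q'_k$ for $0\le k<4\ell$. Both $Q_k$ and $Q'_k$ have *nominal value* $2^{k-1}$.
- The *ruler* consists of $R_1,\dots,R_{15\ell}$. Its nominal values are $\eta2^k$ for $0\le k<5\ell$, each used three times.

Every multiple of $\eta$ of absolute value below $E^4$ is a signed sum of nominal values of distinct ruler cells, avoiding any two prescribed positions.

*Encoding the formula.* In every module the first $\ell$ registers are *variable registers*, the next $\ell$ are *clause registers*, and the last $\ell$ are *free*. Distribute the variables of $\varphi$ over the variable registers, and its clauses over the clause registers, at most $\lambda$ to each. The *legal* contents are as follows.

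- For a variable register, they are the binary codes $y<D$ of the assignments to its variables.
- For a clause register, they are the numbers $2Dy'$, where $y'<D$ codes an assignment to the variables of its clauses that satisfies those clauses.
- For a free register, every content is legal.

An unused variable or clause register has the single legal content 0. Two registers are *consistent* if the assignments they code agree on shared variables. There are exactly $E^{\ell r}\#\varphi$ choices of legal, pairwise consistent contents for all the registers.

*The units.* There are four kinds.

1. *Memory.* Let $\beta_k(\rho)$ be $1$ or $-1$ according as bit $k$ of $\rho$ is 1 or 0. In each module, for all $1\le i\le3\ell$, $1\le\theta<E$, $0\le\rho<E^4-E$, and both signs, take a unit of weight $1/(4(E^4-E))$ with word
$$X_i+\sum_k\bigl(\beta_k(\rho)Q_k-\beta_k(\rho+\theta)Q'_k\bigr)\pm\sum_jF_j .$$
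The last sum runs over all remaining positions, which include $d$. When the tape has its nominal values, the middle sum has value $-\theta$.

2. *Guards.* Put $M=E^5$. Each module has a unit $F_d+\sum_{j<d}G_j$ of weight $M$, and a unit $-F_d+\sum_{j<d}G_j$ of weight $2M$.

3. *Tests.* A test consists of an owner module $a$, a *probe* $\pi$, and a set $T$ of *targets*, which are multiples of $\frac12$. Module $a$ owns the following tests.

   (T1) One for each of its registers and tape cells, with that cell as probe. The targets are the values representing legal contents, or the nominal value, respectively.

   (T2) Two for each of its clause registers $\gamma$ and each variable register $\gamma'$ sharing a variable with $\gamma$. The probes are $\gamma+\gamma'$ and $\gamma-\gamma'$. Both have as targets all numbers $z\pm z'$, where $z,z'$ represent legal, consistent contents of $\gamma,\gamma'$.

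   (T3) Two for each position $j$, with probes $\gamma\pm\gamma'$ and the single target 0. Here $\gamma'=F^{a+1}_j$, modules being numbered cyclically, and $\gamma$ is an $N$-cell of module $a$ in another position.

   For each $t\in T$ and $\delta=\pm1$, a test has a unit of weight $\omega=E^{-4}$. Its word is the sum of $\pi$, signed ruler cells of $a$ with nominal total $-t+\delta\eta$, one term $\delta G^a_j$ in an unused position $j<d$, and $N$-cells of $a$ in the remaining positions. In the paired tests of (T2) and (T3), corresponding words differ only in the sign of $\gamma'$.

4. *Counterweights.* Consider such a pair of corresponding units, with $\gamma'$ in position $j$ of module $a'$. For every $j'\ne j$ add two units $v\pm N^{a'}_{j'}$ of weight $\omega$. Here $v$ covers the positions other than $j'$ in module $a$, using one ruler cell of nominal value 1 and otherwise $N$-cells.

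Call the units of (T2) and (T3), together with the counterweights, *links*. All other units are *local*. A register takes part in at most $3\lambda$ pairs of tests (T2), each having at most $2D^2$ targets. Hence each module plays the role of $a$ in at most $d^3D^2$ links, and likewise the role of $a'$. At most $E^2$ test units and counterweights meet any one module, and so
$$\text{in any state, these units contribute at most }\eta^2\text{ in absolute value to each cell.} \tag{5}$$

*Completion.* The sum $\sum wvv^T$ over the units defined so far is block diagonal, because a pair of links $v\pm\gamma'$ contributes $2\omega(vv^T+\gamma'\gamma'^T)$. Each block $A^a$ has constant diagonal. This is clear for the contributions of local units. A pair of test units and its counterweights together add $2\omega(d-1)$ to every diagonal entry of $A^a$, and $2\omega$ to every diagonal entry of $A^{a'}$.

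Let $\nu_a$ be the number of tests owned by $a$; then $2\nu_a\omega\le\eta^2$. Let $b^a$ be the linear combination of the cells of $a$ with the following coefficients:

- $E/2$ on each register;
- the nominal values on the tape and the ruler;
- $M$ on $F_d$ and $-3M$ on each $G_j$ with $j<d$, which cancels the guards when both are in state 1;
- an additional $-(2\nu_a-1)\omega$ on $G_1$.

Add to each module the system of Lemma 3 for $A^a$, $b^a$ and $B=4(E^4-E)E^4$. Its units also count as local. The whole system is now tight, since $\tau$ is the same in all modules.

The earlier units meeting a module have total weight at most $B$. By property 2, the added units of module $a$ satisfy their stability conditions exactly when they are in one of the states $x^\sigma$; denote this $\sigma$ by $\sigma^a$. Call the module *positive* if $\sigma^a=\mathbf 1$ and both guards are in state 1. Call it *negative* if $\sigma^a=-\mathbf 1$ and both guards are in state $-1$. Otherwise call it *idle*.

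Negating the coordinates of one module permutes the vectors of the system up to sign, and preserves weights. It therefore induces a bijection on stable states. This bijection negates the local units of that module and leaves all other local units unchanged. We refer to it as *symmetry*.

*Claim 1. In a stable state, if module $a$ is idle, then $\sigma^a$ and the states of its guards determine the states of all its local units. Moreover, $|m[F^a_j]|\ge1$ for some $j$.*

Suppose $\sigma^a\ne\pm\mathbf 1$. By property 4, for every word $v$ within the module, $\langle v,m\rangle$ has the sign of $\langle v,\mu^{\sigma^a}\rangle$ and absolute value at least $qB$. This gives the first assertion. Taking $v=\sum_jF_j$ gives the second.

Otherwise we may assume by symmetry that $\sigma^a=\mathbf 1$, so that some guard is in state $-1$. By property 3 the added units contribute just $b^a$ to the cells. The guards, together with the part of $b^a$ meant to cancel them, contribute $-2M$, $4M$ or $2M$ to $F_d$. Correspondingly they contribute $-2M$, $-4M$ or $-6M$ to each $G_j$ with $j<d$. All other contributions to any cell total at most $E^4<M/d$ in absolute value. A memory word contains $F_d$ and no $G$-cell, while a word of (T1) contains one $G$-cell and no $F$-cell. The guards thus determine the signs of all these fields, and $|m[F_d]|\ge M$. This proves Claim 1.

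*Claim 2. In a stable state, every test owned by a positive module has $|m[\pi]-t|<2\eta$ for some target $t$.*

Let $a$ be positive. Memory units contain no $R$-, $G$- or $N$-cells. By (5), the ruler cells of $a$ are therefore within $2\eta^2$ of their nominal values, and its $G$- and $N$-cells are within $2\eta^2$ of zero. Hence, whatever the states of the memory units, test units and counterweights, the unit $(t,\delta)$ of a test owned by $a$ has field
$$m[\pi]-t+\delta\eta,\quad\text{up to an error of at most }2d\eta^2\le\eta/4 . \tag{6}$$
Define the *score* of a test as $\sum_{t\in T}(x_{t,1}-x_{t,-1})$. Summing over the tests owned by $a$, we have exactly
$$\sum_{j<d}m[G^a_j]=\omega\Bigl(\sum\text{scores}-2\nu_a+1\Bigr). \tag{7}$$

In a stable state, (6) shows that $x_{t,1}-x_{t,-1}$ is positive only if $|m[\pi]-t|<2\eta$. This holds for at most one target, so each score is an even integer not exceeding 2. The left side of (7) is the average of the fields of the two guards, and so is positive. Every score must therefore equal 2. This proves Claim 2.

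By Claim 2 applied to (T3), and by symmetry, a module $a$ that is not idle forces $|m[F^{a+1}_j]|<2\eta$ for all $j$. By Claim 1, module $a+1$ is then not idle either. So in every stable state either all modules are idle or none is.

*Claim 3. The stable states with all modules positive correspond bijectively to the legal, consistent choices of contents.*

Consider such a state. By Claim 2 and (T1), every register is within $2\eta$ of $y+\frac12$ for a unique legal content $y$, and the tape is within $2\eta$ of its nominal values. By (T3), all $F$-cells are within $2\eta$ of zero.

In a test (T2), let $z,z'$ represent the contents of the two registers. The integer $z+z'$ is within $6\eta$ of a target, and hence is a target. Now $z-\frac12$ is a multiple of $2D$ and $0<z'<D$, so a number of the form $z\pm z'$ determines both $z$ and $z'$. The contents are therefore consistent.

A memory unit with indices $i,\theta$ has field within $2d\eta<\frac12$ of $y_i+\frac12-\theta$, where $y_i$ is the content of $X_i$. Thus
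$$\text{a memory unit with indices }i,\theta\text{ is in state 1 if and only if }\theta\le y_i . \tag{8}$$

We now show that any legal, consistent contents arise from exactly one such state. Make all modules positive and set the memory units by (8), as we must. The units with given $i,\theta$ have total weight $\frac12$. So the memory contributes $y_i-(E-1)/2$ to $X_i$, which together with $b^a$ gives $y_i+\frac12$. Its contributions to the $F$-cells cancel in pairs. Each of $\rho$ and $\rho+\theta$ runs over all but $E$ of the integers in $[0,E^4)$. The memory therefore contributes to a tape cell at most
$$3\ell E\cdot\frac{E}{2(E^4-E)}\le\frac\eta8$$
in absolute value.

Together with (5), these estimates give three conclusions, whatever the states of the test units and counterweights. Every memory unit satisfies its stability condition. Every counterweight has positive field. Every probe is within $\eta/4$ of one of its targets, say $t_0$. By (6), the field of the test unit $(t,\delta)$ is then nonzero and has the sign of $t_0-t+\delta\eta$. So the test units and counterweights have exactly one stable setting.

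In this setting every score is 2, so (7) equals $\omega$ in each module. The two units of a test (T3) are in opposite states, so their contributions to the $F$-cell cancel, and $m[F_d]=0$ exactly. Both guards thus have field $\omega>0$, and the state is stable. This proves Claim 3.

By symmetry, the stable states with no idle module number exactly $K\cdot\#\varphi$, where
$$K=2^rE^{\ell r}=2^{r(\ell^2+1)} .$$

*Claim 4. At most $\sqrt K$ stable states have all modules idle.*

By Claim 1 the local units have at most $2^{(q+2)r}$ settings. The states of the links form the sign vector of a region cut out by at most $rd^3D^2$ hyperplanes in $\mathbb R^{qr}$. By (1) there are at most $(d^2D^2)^{qr}$ such vectors. Since $q\le193\ell$ and $\lambda\le\ell/3000$, the logarithm of the product of these two bounds is at most
$$r\,(q+2+2q\log d+6q\lambda)\le r\bigl(0.386\,\ell^2+O(\ell\log\ell)\bigr)\le r\ell^2/2 .$$
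This proves Claim 4, and with it the required bounds on the number of stable states of the system.

*Choice of parameters.* Taking traces shows that the total weight is $\tau r$. Multiply all weights by $(q+1)\Delta B$, which does not change the stable states. Lemma 1 now applies, and gives an orthogonal net with $qr$ patterns and $n_0\le2^{c_1q}r$ neurons, for an absolute integer constant $c_1\ge1$.

Given $n$ and $p$, let $q$ be the largest number $4\cdot9^h$ not exceeding $\min\{p,\log(n/p)/c_1\}$. Let $r$ be the largest power of two with $qr\le p$. If $C$ is large enough, then $q$ is large enough for all our estimates. We have $n_0\le n$, and multiplying the weights further by $\lfloor n/n_0\rfloor$ gives a net of size $(n,p)$. Also
$$\log K\ge r\ell\lambda=\Omega(rq^2)=\Omega(\Lambda(n,p)),$$
so a small enough rational $c$ ensures $r\ell\lambda\ge c\Lambda(n,p)$. Every step takes time polynomial in $2^q$, $r$ and $n$, and hence polynomial in $n$. $\square$

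To state the consequences, call an integer function $p(n)$ a *schedule* if it is computable in time polynomial in $n$ and, for all large $n$, satisfies
$$C\le p(n)\le n/C,\qquad p(n)\le p(n+1)\le p(n)+1 .$$
Examples are $\lceil\log n\rceil$, $\lceil n^\varepsilon\rceil$ for $0<\varepsilon<1$, and $\lfloor\alpha n\rfloor$ for rational $0<\alpha\le1/C$. Write $\Lambda(n)=\Lambda(n,p(n))$. To approximate $S$ within a factor $f$ is to output a number between $S/f$ and $fS$.

**Corollary 1** *Let $p(n)$ be a schedule with $p(n)\ge n^\varepsilon$ for some $\varepsilon>0$ and all large $n$. The problem "Given an orthogonal net of size $(n,p(n))$; how many stable states does it have?" is #P-complete. Approximating the answer within a factor $2^{c\Lambda(n)/5}$ is NP-hard.*

*Proof.* Stability can be checked in polynomial time, so the problem is in #P. Since $\Lambda(n)\ge n^\varepsilon$, Theorem 1 applies to any formula with $n$ polynomial in its size, and $\#\varphi=\lfloor S/K\rfloor$. Moreover, $S\le\sqrt K$ if $\varphi$ is unsatisfiable, and $S\ge K$ otherwise. Any factor below $K^{1/4}$ separates these cases. $\square$

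At a fixed load $p(n)=\lfloor\alpha n\rfloor$, the factor is $2^{\Omega(\alpha\log(1/\alpha)n)}$. In this case $q$ is constant, and each module meets a bounded number of neurons. The hard instances therefore also have bounded degree, and $W/r$ has bounded integer entries.

The Exponential Time Hypothesis (ETH) asserts that, for some $\varepsilon>0$, 3-SAT on $t$ variables cannot be decided in deterministic time $O(2^{\varepsilon t})$. By the sparsification lemma [11], the same then holds, with a smaller $\varepsilon$, when $t$ counts variables and clauses together. Hence there is an $\varepsilon_0>0$ such that satisfiability of formulas of size $s$ cannot be decided in time $O(2^{\varepsilon_0s})$.

**Corollary 2** *Assume ETH. There is a constant $c'>0$ such that, for every schedule with $p(n)^2/\log n\to\infty$, no deterministic algorithm running in time $2^{c'\Lambda(n)}n^{O(1)}$ approximates the number of stable states of orthogonal nets of size $(n,p(n))$ within a factor $2^{c'\Lambda(n)}$.*

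*Proof.* The hypothesis gives $\log n=o(\Lambda(n))$. Indeed, $\Lambda(n)\ge\min\{p^2,\frac12p\log n\}$ if $p\le\sqrt n$, and $\Lambda(n)\ge\sqrt n$ otherwise. The definition of a schedule gives $\Lambda(n)\le4\Lambda(n-1)$ for large $n$.

Given a formula of large size $s$, find the least $n$ with $c\Lambda(n)\ge s$. Then $\Lambda(n)\le4s/c$ and $n=2^{o(s)}$. If $c'\le c/5$, the supposed algorithm decides satisfiability as in Corollary 1, in total time $2^{4c's/c+o(s)}$. This is impossible when $c'<c\varepsilon_0/4$. $\square$

By Proposition 1, counting takes polynomial time when $p=O(\sqrt{\log n})$. By Corollary 2, under ETH it does not for any schedule with $p(n)/\sqrt{\log n}\to\infty$. Proposition 1 also shows that the constant answer 1 is an approximation within $2^{O(\Lambda)}$, since the patterns themselves are stable. So neither exponent in Corollary 2 can be improved by more than a constant factor.

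## 5 Conclusion

Counting stable states is #P-complete even for nets that Hebb's rule builds from orthogonal patterns, at arbitrarily small constant loads and with as few as about $n^\varepsilon$ patterns. Under ETH, along every schedule growing faster than $\sqrt{\log n}$, enumerating the regions of a hyperplane arrangement is optimal up to a constant factor in the exponent. This remains so if only a very rough estimate of the count is wanted.

The constant $C$ given by our proof is very large, and we have not determined the best constants in the exponents. Our nets may also have spurious states when the formula is unsatisfiable. The method therefore leaves open the complexity of deciding whether a Hebbian net has any stable state besides its patterns and their negatives. Another question not treated here is the complexity of computing the sizes of attraction domains in orthogonal nets.
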